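# The Price of an Eigengap When Learning Kernels for Kernel PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for supervised kernel PCA with a learned kernel depend on the number of base kernels and on an eigengap. This paper asks how many base kernels are needed if the learner is to choose its projection freely and still keep a gap. On a sample of $n$ points and for rank $r\le n/2$, we require nonnegative combinations of the base kernels to produce exactly every projection within a given distance of a reference projection, with $\lambda_r\ge\kappa\lambda_{r+1}$. For every distance and every $\kappa>1$, we determine the least number of kernels up to a factor polynomial in $n$ and $\kappa$. The answer is an explicit exponential, attained by random kernels of rank one. The same method gives the exact exponent, up to additive logarithmic terms, of the number of positive semidefinite matrices needed to generate any orthogonally invariant family of positive definite matrices.

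## 1 Introduction

This paper studies which projections can be obtained by learning the kernel of Kernel Principal Component Analysis (KPCA). Many dimensionality reduction methods are instances of KPCA for a suitable kernel [9]. Mohri, Rostamizadeh and Storcheus [12] therefore proposed to let the labels select a nonnegative combination of $p$ base kernels, and to classify in its top $r$ eigenspace. Their generalization bound is logarithmic in $p$ and contains the inverse of an eigengap. A longer version [13] also relates the gap to the stability of the projection.

These bounds treat $p$ and the gap as separate parameters. However, moving an eigenspace requires mixing kernels, and mixing tends to flatten the spectrum. For example, among convex combinations the retained variance is maximized by a single base kernel [15]. We therefore ask: *how many base kernels does it take to move the projection a given distance, in any direction, without losing the gap?* We are not aware of earlier work on this question. When no quantitative gap is required, it is related to the unique determination of low-rank quantum states, for which $O(rn)$ observables suffice [5].

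We answer the question for $r\le n/2$, up to a factor polynomial in the sample size $n$ and the required eigenvalue ratio $\kappa$. For fixed $\kappa$ and small principal angles $\theta_i$ to the reference subspace, the logarithm of the least number of kernels is

$$(1+o(1))\,\frac{(\kappa-1)^2}{2\kappa}\sum_{i=1}^r\sin^2\theta_i+O(\log n).$$

Theorem 3 gives the formula at every distance. Its lower bound allows arbitrary base kernels of any rank, even ones designed for the sample. Throughout, the target projection must be produced exactly, and KPCA is applied to the combined kernel.

Our analysis also sharpens a result in convex geometry. Aubrun and Szarek [1] showed that a polytope lying between the set of $n\times n$ density matrices and its contraction by $1/4$ needs $e^{\Theta(n)}$ vertices. We obtain $(4/3)^n$ up to polynomial factors, with a corresponding formula for every invariant family. Fawzi [8] studies the extension complexity of such polytopes, a different measure that we do not address.

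Several ideas in the proofs come from earlier work. Large deviations were used to locate random polytopes in [7], and halfspace probabilities and $\varepsilon$-nets were used for the same purpose in [11], [14]. Chatterjee and Diaconis [4] showed that the logarithm of the sample size for importance sampling is a Kullback–Leibler divergence, up to the fluctuations of the log-likelihood ratio. The leading term above is the divergence between two spiked Gaussian models, familiar from subspace estimation [16]. The main additional steps here are a lower bound for pairs of quadratic forms, which replaces those fluctuations by a logarithmic term, and a matching converse for all choices of base kernels.

## 2 Preliminaries

Let $S'=\{x_1,\dots,x_n\}$ be an unlabeled sample of $n\ge2$ distinct points. A *dictionary* is a list of positive semidefinite kernels $K_1,\dots,K_p$. We denote their kernel matrices on $S'$ by $\mathbf K_k$ and assume that none is zero. A *mixture* is a matrix $\mathbf K_\mu=\sum_k\mu_k\mathbf K_k$ with $\mu\ge0$.

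Let $C_{S'}$ be the sample covariance operator of the kernel $\sum_k\mu_kK_k$. Its nonzero eigenvalues are those of $\mathbf K_\mu/n$, and the corresponding eigenfunctions, evaluated on $S'$, are eigenvectors of $\mathbf K_\mu$. Thus, on the sample, a KPCA projection of rank $r$ is described by the top $r$ eigenspace of $\mathbf K_\mu$.

Eigenvalues are listed in decreasing order and logarithms are natural. The orthogonal projection onto a subspace $V$ is $P_V$. For two $r$-dimensional subspaces with principal angles $\theta_i$, let

$$d(V,V_0)=\frac1r\sum_{i=1}^r\sin^2\theta_i=1-\frac1r\operatorname{tr}(P_VP_{V_0}).$$

For positive definite $n\times n$ matrices, define

$$D(\Gamma\|\Gamma_0)=\frac n2\log\frac{\operatorname{tr}(\Gamma_0^{-1}\Gamma)}n-\frac12\log\det(\Gamma_0^{-1}\Gamma).$$

This is the minimum over $t>0$ of the Kullback–Leibler divergence of $N(0,t\Gamma)$ from $N(0,\Gamma_0)$. It is unchanged by rescaling $\Gamma$ or by applying the same congruence to both matrices.

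The symbols $c,c_0,c_1,\dots$ denote positive absolute constants. We use two published results.

*The Carbery–Wright inequality* [3]. If $f$ is a nonzero polynomial of degree at most four in a standard Gaussian vector of any dimension, then $\Pr(|f|\le t\sqrt{\mathbb Ef^2})\le c\,t^{1/4}$ for all $t>0$.

*The $\varepsilon$-net theorem* [2], [10]. Let $\varepsilon,\delta\in(0,1/2]$, and fix a distribution on $\mathbb R^d$. With probability at least $1-\delta$, an independent sample of size at least $c\,\varepsilon^{-1}(d\log(1/\varepsilon)+\log(1/\delta))$ meets every open halfspace of probability at least $\varepsilon$.

## 3 Learning scenario

The dictionary is fixed first. The learner then uses labels to select a subspace, and needs weights that produce this subspace with a gap.

**Definition 1. *Realized subspaces.*** *A dictionary realizes an $r$-dimensional subspace $V\subset\mathbb R^n$ with ratio $\kappa>1$ if some mixture has top $r$ eigenspace $V$ and satisfies $\lambda_r>0$ and $\lambda_r\ge\kappa\lambda_{r+1}$. Given $V_0$, let $p^*(n,r,\kappa,s)$ be the least size of a dictionary that realizes with ratio $\kappa$ every $V$ such that $d(V,V_0)\le s$.*

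By rotation, $p^*$ does not depend on $V_0$. The choice $s=1$ asks for all subspaces.

The definition is invariant under rescaling $\mu$, so a bound on the sum of the top eigenvalues, as in [12], has no effect on it. We do not impose the restriction that [12] places on the support of $\mu$. Our lower bounds remain valid under any such restriction.

The dictionaries in our upper bounds consist of pairwise nonproportional kernels of rank one, so they are orthogonal in the sense of [12, Definition 1]. That condition does not by itself make the eigenfunctions of the base kernels eigenfunctions of $C_{S'}$, since cross-covariances between base features may remain. We keep these terms. Our results therefore concern $C_{S'}$ as defined in [12, Section 2], rather than the decoupled description in [12, Lemma 2] and [13].

For $1\le r\le n/2$ and $0<s\le1-r/n$, set

$$\alpha=\kappa-(\kappa-1)s,\qquad \beta=1+\frac{(\kappa-1)rs}{n-r},\qquad R(s)=\frac r2\log\frac\alpha\kappa+\frac{n-r}2\log\beta. \tag{1}$$

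Since $\alpha-\beta=(\kappa-1)(1-ns/(n-r))$, we have $1\le\beta\le\alpha\le\kappa$. Both bounds will use the matrices

$$\Gamma_V=I+(\kappa-1)P_V,\qquad \Gamma_0=\alpha P_{V_0}+\beta(I-P_{V_0}). \tag{2}$$

**Lemma 2. *Reference matrix.*** *If $d(V,V_0)\le s$, then $D(\Gamma_V\|\Gamma_0)\le R(s)$. For $s=1-r/n$, this holds for every $V$. If $d(V,V_0)=s$, then $\operatorname{tr}(\Gamma_0^{-1}\Gamma_V)=n$.*

*Proof.* Write $d=d(V,V_0)$. Then

$$\operatorname{tr}(\Gamma_0^{-1}\Gamma_V)=\frac{r(\kappa-(\kappa-1)d)}\alpha+\frac{n-r+(\kappa-1)rd}\beta=n+(\kappa-1)r(d-s)\Big(\frac1\beta-\frac1\alpha\Big).$$

The last term is nonpositive for $d\le s$. It vanishes if $d=s$ or $s=1-r/n$. Finally, $-\frac12\log\det(\Gamma_0^{-1}\Gamma_V)=R(s)$ for every $V$. ∎

## 4 Dictionary Size Bound

Our main result identifies $R(s)$ as the exponent of the dictionary size. Proofs are given in Section 5.

**Theorem 3. *Dictionary size.*** *Let $1\le r\le n/2$, $\kappa>1$ and $0<s\le1$. Put $R=R(\min\{s,1-r/n\})$. Then*

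$$\frac{e^{R-1}}{\sqrt\kappa}\ \le\ p^*(n,r,\kappa,s)\ \le\ c_0\,n^2(1+R)^2e^R. \tag{3}$$

*Moreover, let $s\le1-r/n$, and let $V$ be uniform among the subspaces whose principal angles to $V_0$ all satisfy $\sin^2\theta_i=s$. Any fixed dictionary of size $p$ realizes $V$ with ratio $\kappa$ with probability at most $p\sqrt\kappa\,e^{1-R}$.*

As $R\le\frac n2\log\kappa$, the theorem gives $\log p^*=R+O(\log(n\kappa))$. The function $R(s)$ is concave, with

$$R'(s)=\frac{r(\kappa-1)^2}{2\alpha\beta}\Big(1-\frac{ns}{n-r}\Big).$$

It follows that, for $s\le1-r/n$,

$$\frac{(\kappa-1)^2}{4\kappa^2}\,rs\le R(s)\le\frac{(\kappa-1)^2}{2\kappa}\,rs.$$

The upper estimate is asymptotically exact for fixed $\kappa$ as $s\to0$.

Thus, with a fixed ratio and polynomially many kernels, a neighborhood that is realized in full has $\sum_i\sin^2\theta_i=O(\log n)$, however large $r$ is. Realizing all subspaces with a fixed ratio takes $e^{\Omega(r)}$ kernels. Conversely, if $n^3\le p\le n^{O(1)}$ and $\log n=o(r)$, the best ratio that can be guaranteed for all subspaces is $1+\Theta(\sqrt{\log n/r})$. This cost is due to nonnegativity: with signed weights, $n(n+1)/2$ kernels span all kernel matrices.

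The upper bound follows from a description of the mixtures of a random dictionary.

**Theorem 4. *Mixtures of a dictionary.***

*(a) Let $\Gamma_0$ be any positive definite matrix and let $R\ge0$. Let $\mathbf K_k=a_ka_k^\top$, where $a_1,\dots,a_p$ are independent $N(0,\Gamma_0)$ vectors. If $p\ge c\,n^2(1+R)^2e^R$ for a sufficiently large $c$, then with probability at least $1-e^{-n^2}$ every positive definite $\Gamma$ with $D(\Gamma\|\Gamma_0)\le R$ is a mixture.*

*(b) Fix any dictionary of size $p$ and any positive definite $\Gamma$. For a uniformly random orthogonal matrix $O$, the probability that $O\Gamma O^\top$ is a mixture is at most $p\,e^{-D(\Gamma\|I)}$.*

After whitening, the dictionary in (a) has a rotation-invariant law. By (b), it contains a given $\Gamma$ among its mixtures with probability at most $p\,e^{-D}$, where $D=D(\Gamma\|\Gamma_0)$. Hence the threshold for reweighting Gaussian random features of one kernel matrix to reproduce another exactly is $\log p=D+O(\log(n(1+D)))$.

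**Corollary 5. *Invariant families.*** *Let $\mathcal F$ be a nonempty family of positive definite matrices, closed under orthogonal conjugation, with $R=\sup_{\Gamma\in\mathcal F}D(\Gamma\|I)<\infty$. The least number of positive semidefinite matrices whose conic hull contains $\mathcal F$ lies between $e^R$ and $c\,n^2(1+R)^2e^R$. The same holds for Hermitian matrices and unitary conjugation, with $R=\sup_{\Gamma\in\mathcal F}2D(\Gamma\|I)$.*

For example, let $0<\varepsilon<1$ and let $\mathcal F$ consist of the matrices $(1-\varepsilon)\rho+\varepsilon I/n$, where $\rho$ is Hermitian positive semidefinite with trace one. By convexity of $-\log\det$, the supremum is attained when $\rho$ has rank one. Therefore

$$e^R=\frac{\varepsilon^{-(n-1)}}{n(1-\varepsilon)+\varepsilon}.$$

Taking $\varepsilon=3/4$ gives the refinement of [1] stated in the introduction.

The bound of [12] uses an absolute gap $\delta_r$ through the quantity $M/\delta_r$, where $M$ bounds the diagonal of the kernel. When the data distribution is uniform on $S'$, the next result limits this gap.

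**Corollary 6. *Absolute eigengap.*** *Fix a dictionary of size $p$, let $1\le r<n$ and $t>0$, and put $L=t+\log p$. With probability at least $1-e^{-t}$ over a uniformly random $r$-dimensional $V$, every mixture with top $r$ eigenspace $V$ and diagonal entries at most $M$ satisfies*

$$\frac{\lambda_r(C_{S'})-\lambda_{r+1}(C_{S'})}2\le\frac M{n-r}\Big(\sqrt{\frac Lr}+\frac{2L}r\Big).$$

## 5 Proofs

### 5.1 Upper bounds

We first bound a joint probability for two quadratic forms, which need not commute. The proof restricts the forms to a plane, as in Dines's convexity theorem [6], and averages over the plane.

**Lemma 7. *Two quadratic forms.*** *Let $g\sim N(0,I_n)$, and let $A,B$ be symmetric with $\operatorname{tr}A=0$ and $\operatorname{tr}B>0$. Then*

$$\Pr(g^\top Bg>0,\ g^\top Ag\le1)\ge\frac c{1+\|A\|_F}.$$

*Proof.* Let $u,v$ be quadratic forms in $g$ with $\mathbb Eu=\mathbb Ev=\mathbb Euv=0$ and $\mathbb Eu^2=\mathbb Ev^2=1$. We first show that

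$$\Pr(0<u<\varepsilon,\ v>0)\ge c\,\varepsilon\qquad(0<\varepsilon\le1). \tag{4}$$

Let $g'$ be an independent copy of $g$, with corresponding values $u',v'$. Put

$$\Omega=\{u>0>u'\},\qquad W=uv'-u'v.$$

By Carbery–Wright, $\mathbb Eu_+=\mathbb Eu_-=\frac12\mathbb E|u|$ is bounded below by an absolute constant. By Cauchy–Schwarz, so are $\Pr(u>0)$ and $\Pr(u<0)$, and hence $\Pr(\Omega)$. Independence gives $\mathbb EW^2=2$ and

$$\mathbb E[W1_\Omega]=\mathbb Eu_+\,\mathbb E[v1_{u<0}]+\mathbb Eu_-\,\mathbb E[v1_{u>0}]=0.$$

Since $W$ has degree four, Carbery–Wright gives $\mathbb E[|W|1_\Omega]\ge4c_1$ for some $c_1$. Thus $\mathbb E[W_+1_\Omega]\ge2c_1$, and Cauchy–Schwarz yields

$$\Pr(\Omega\cap\{W\ge c_1\})\ge c_1^2/2.$$

Now consider the $\pi$-periodic plane curve

$$Y(\theta)=(u,v)(g\cos\theta+g'\sin\theta)=Y_0+Y_1\cos2\theta+Y_2\sin2\theta.$$

For each $\theta$, the point $Y(\theta)$ has the law of $(u,v)$. Averaging $|Y(\theta)|^2$ gives $\mathbb E(|Y_0|^2+\frac12|Y_1|^2+\frac12|Y_2|^2)=2$. By Markov's inequality and Carbery–Wright, there are absolute constants $\ell,c_2,c_3>0$ such that the event

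$$G=\Omega\cap\{W\ge c_1,\ \ u\ge c_2,\ \ |Y_0|+|Y_1|+|Y_2|\le\ell\}$$

has probability at least $c_3$.

On $G$, the segment from $Y(0)=(u,v)$ to $Y(\pi/2)=(u',v')$ crosses the vertical axis at height $W/(u-u')\ge h$, where $h=c_1/(2\ell)$. The curve is an affine image of the unit circle. Under this affine map, the preimage of the vertical axis cuts the unit disk in a chord, and some point of the chord is mapped to height at least $h$. Height is affine along the chord, so the same holds for one of its endpoints.

Start at this endpoint and move into the arc on which the first coordinate is positive. The speed of $Y$ is at most $2\ell$, and the first coordinate reaches $u\ge c_2$ before the arc ends. Hence $Y(\theta)\in(0,\varepsilon)\times(0,\infty)$ on an interval of length $\min\{\varepsilon,h,c_2\}/(2\ell)$. Integrating over a period and taking expectations proves (4).

To finish, note that the centered quadratic forms make up a space of dimension at least two. We can therefore choose $u,v$ as above so that

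$$g^\top Ag=\sigma u,\qquad g^\top Bg=\frac{\operatorname{tr}B}n|g|^2+au+bv,$$

where $\sigma=\sqrt2\|A\|_F$ and $b\ge0$. Choose $\eta\in\{-1,1\}$ with $\eta a\ge0$. Both required inequalities hold when $0<\eta u<1/(1+\sigma)$ and $v>0$. Apply (4) to $(\eta u,v)$. ∎

*Proof of Theorem 4(a).* By congruence, assume $\Gamma_0=I$. Consider $\Gamma$ with $D(\Gamma\|I)\le R$, scaled so that $\operatorname{tr}\Gamma=n$. Let $\gamma_i$ be its eigenvalues and put $y_i=\sqrt{\gamma_i}-1$. Since $\log\gamma_i\le2y_i$,

$$\sum_iy_i^2\le\sum_i(\gamma_i-1-\log\gamma_i)\le2R.$$

As $\gamma_i-1=2y_i+y_i^2$, we obtain $\|\Gamma-I\|_F\le2\sqrt{2R}+2R\le2+3R$.

Let $Z$ be symmetric with $\operatorname{tr}(Z\Gamma)>0$, and let $a\sim N(0,I)$. Substitute $a=\Gamma^{1/2}g$ in the Gaussian integral and put $B=\Gamma^{1/2}Z\Gamma^{1/2}$. Lemma 7 with $A=\Gamma-I$ gives

$$\Pr(a^\top Za>0)=\sqrt{\det\Gamma}\ \mathbb E\Big[1_{g^\top Bg>0}\,e^{-g^\top(\Gamma-I)g/2}\Big]\ge\frac{c_4e^{-R}}{1+R}=:\varepsilon, \tag{5}$$

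where we may take $c_4\le1/2$.

Apply the $\varepsilon$-net theorem to the law of $aa^\top$ in the space of symmetric matrices, with $\delta=e^{-n^2}$. For the stated $p$, with probability at least $1-\delta$, the matrices $a_ka_k^\top$ meet every open halfspace of probability at least $\varepsilon$.

Suppose that this event holds and that some $\Gamma$ as above is not a mixture. By Farkas's lemma there is a symmetric $Z$ with $\operatorname{tr}(Z\Gamma)>0$ and $a_k^\top Za_k\le0$ for all $k$. This contradicts (5). ∎

*Proof of the upper bound in Theorem 3.* Take $\Gamma_0$ from (2), with $s$ replaced by $\min\{s,1-r/n\}$. By Lemma 2 and Theorem 4(a), a dictionary of the stated size has $\Gamma_V$ as a mixture for every required $V$. This matrix realizes $V$ with ratio $\kappa$. ∎

### 5.2 Lower bound at every distance

We show that a realized subspace forces one base kernel to satisfy a linear inequality. The probability of that inequality is controlled by the following estimate, in which the center $z$ is arbitrary.

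**Lemma 8. *Sphere and ellipsoid.*** *Let $\omega$ be uniform on the unit sphere of $\mathbb R^N$, let $\Sigma\succeq I$, and let $z\in\mathbb R^N$. For every $t>0$,*

$$\Pr\big((\omega-z)^\top\Sigma^{-1}(\omega-z)\le t\big)\le\sqrt{\det\Sigma}\ t^{(N-1)/2}.$$

*Proof.* For $N=1$ the right side is at least one. For $N\ge2$, let $\mathcal B$ be the unit ball and $\mathcal E$ the ellipsoid in the statement. The part of the sphere inside $\mathcal E$ lies on the boundary of the convex set $\mathcal B\cap\mathcal E$. Surface area is monotone under inclusion of convex sets, so this part has area at most $|\partial\mathcal E|$.

Every tangent hyperplane of $\mathcal E$ is at distance at least $\sqrt t$ from $z$. The divergence theorem therefore gives $|\partial\mathcal E|\le N\operatorname{vol}(\mathcal E)/\sqrt t$. Divide by $|\partial\mathcal B|=N\operatorname{vol}(\mathcal B)$. ∎

*Proof of the lower bounds in Theorem 3.* Since $p^*$ is nondecreasing in $s$, it suffices to prove the probability bound for $s\le1-r/n$. Put $N=n-r$, and write vectors as $(x,y)\in V_0\oplus V_0^\perp=\mathbb R^r\oplus\mathbb R^N$. The random subspace is

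$$V=\{(\sqrt{1-s}\,x,\ \sqrt s\,Ux):x\in\mathbb R^r\},$$

where $U$ is a uniformly random $N\times r$ matrix with orthonormal columns. Define $Z=\Gamma_0^{-1}-\Gamma_V^{-1}$.

*Step 1: a necessary inequality.* Since $\kappa^{-1}I\preceq\Gamma_0^{-1}\preceq I$, the quadratic form of $Z$ is nonnegative on $V$ and nonpositive on $V^\perp$. Suppose that $\mathbf K_\mu$ realizes $V$ with ratio $\kappa$, and put $\lambda=\lambda_r(\mathbf K_\mu)/\kappa$. The matrix $\mathbf K_\mu-\lambda\Gamma_V$ is block diagonal with respect to $V\oplus V^\perp$. Its first block is positive semidefinite and its second is negative semidefinite. Lemma 2 gives $\operatorname{tr}(Z\Gamma_V)=0$, so

$$\sum_k\mu_k\operatorname{tr}(Z\mathbf K_k)=\operatorname{tr}\big(Z(\mathbf K_\mu-\lambda\Gamma_V)\big)\ge0. \tag{6}$$

*Step 2: the form of $Z$.* With $b=(\kappa-1)\sqrt{s(1-s)}$,

$$\Gamma_V=\begin{pmatrix}\alpha I&bU^\top\\ bU&I+(\kappa-1)sUU^\top\end{pmatrix}.$$

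The Schur complement of the first block is $\Sigma_U=I+(\kappa/\alpha-1)UU^\top$. It satisfies $\Sigma_U\succeq I$ and $\det\Sigma_U=(\kappa/\alpha)^r$. For $a=(x,y)$, block inversion gives

$$a^\top Za=\frac{|y|^2}\beta-q_U(a),\qquad q_U(a)=\Big(y-\frac b\alpha Ux\Big)^\top\Sigma_U^{-1}\Big(y-\frac b\alpha Ux\Big)\ge0. \tag{7}$$

Write $U=OU_0$, with $U_0$ fixed and $O$ uniform in the orthogonal group of $\mathbb R^N$. Then $q_U(x,y)=q_{U_0}(x,O^\top y)$. For any fixed $a$ with $|y|=1$, Lemma 8 yields

$$\Pr(q_U(a)\le t)\le(\kappa/\alpha)^{r/2}\,t^{(N-1)/2}. \tag{8}$$

*Step 3: base kernels of arbitrary rank.* By (7), a base matrix whose range lies in $V_0$ contributes a nonpositive term to (6). Since $V\ne V_0$, some matrix with $\mu_k>0$ has range not contained in $V_0$. Hence at least one matrix of this second kind satisfies $\operatorname{tr}(Z\mathbf K_k)\ge0$.

Fix any base matrix of the second kind. After rescaling, it can be written as

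$$\mathbf K_k=\sum_jw_ja_ja_j^\top+\mathbf K',$$

where $a_j=(x_j,y_j)$, $|y_j|=1$, $w_j\ge0$, $\sum_jw_j=1$, and $\mathbf K'\succeq0$ has range in $V_0$. This decomposition does not depend on $U$. By (7), the inequality $\operatorname{tr}(Z\mathbf K_k)\ge0$ implies $\sum_jw_jq_U(a_j)\le1/\beta$.

Put $T=\frac1\beta\big(1+\frac2{N+1}\big)$. Markov's inequality, convexity of $t\mapsto(T-t)_+$, and (8) give

$$
\begin{aligned}
\Pr\big(\operatorname{tr}(Z\mathbf K_k)\ge0\big)
&\le\frac{\sum_jw_j\,\mathbb E(T-q_U(a_j))_+}{T-1/\beta}
\le\frac{(\kappa/\alpha)^{r/2}}{T-1/\beta}\int_0^Tt^{(N-1)/2}\,dt\\
&=\sqrt\beta\,e^{-R}\Big(1+\frac2{N+1}\Big)^{(N+1)/2}\le\sqrt\kappa\,e^{1-R}.
\end{aligned}
$$

A union bound over $k$ completes the proof. ∎

### 5.3 Invariant families and the absolute gap

*Proof of Theorem 4(b).* Normalize so that $\operatorname{tr}\Gamma=n$ and $\operatorname{tr}\mathbf K_k=1$, and write $\Gamma_O=O\Gamma O^\top$. For a uniform unit vector $\omega$, computing the volume of an ellipsoid in polar coordinates gives

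$$\mathbb E(\omega^\top\Gamma^{-1}\omega)^{-n/2}=\sqrt{\det\Gamma}.$$

Each $\mathbf K_k$ is a convex combination of projections of rank one, and $t\mapsto t^{-n/2}$ is convex. Therefore

$$\Pr\big(\operatorname{tr}(\mathbf K_k\Gamma_O^{-1})\le1\big)\le\mathbb E\big[\operatorname{tr}(\mathbf K_k\Gamma_O^{-1})\big]^{-n/2}\le\sqrt{\det\Gamma}=e^{-D(\Gamma\|I)}, \tag{9}$$

where the power is taken inside the expectation. If $\Gamma_O=\sum_k\mu_k\mathbf K_k$, then

$$\sum_k\mu_k=n=\sum_k\mu_k\operatorname{tr}(\mathbf K_k\Gamma_O^{-1}).$$

So the event in (9) occurs for some $k$, and a union bound applies. ∎

*Proof of Corollary 5.* The real case follows from the two parts of Theorem 4.

In the Hermitian case, identify $\mathbb C^n$ with $\mathbb R^{2n}$ and let $J$ be multiplication by $i$. Hermitian matrices become the symmetric matrices that commute with $J$. Their eigenvalues double in multiplicity, which doubles $D$. For the upper bound, apply Theorem 4(a) in dimension $2n$ and replace each $\mathbf K_k$ by $\frac12(\mathbf K_k+J\mathbf K_kJ^\top)$. For the lower bound, a uniformly random unitary matrix sends a unit vector to a uniform point of the sphere in $\mathbb R^{2n}$. The proof of (9) then applies with exponent $-n$ and gives $e^{-2D(\Gamma\|I)}$. ∎

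*Proof of Corollary 6.* Put $q=r/n$ and $\tau=q+(2\sqrt{rL}+4L)/n$. We claim that, with probability at least $1-e^{-t}$,

$$\operatorname{tr}(P_V\mathbf K_k)\le\tau\operatorname{tr}\mathbf K_k\quad\text{for all }k. \tag{10}$$

This is trivial if $\tau\ge1$. Otherwise take

$$\Gamma_O=\frac\tau qP_V+\frac{1-\tau}{1-q}(I-P_V),$$

which has trace $n$. A failure of (10) for $k$ implies the event in (9). Moreover,

$$D(\Gamma_O\|I)=\frac n2\int_q^\tau\frac{z-q}{z(1-z)}\,dz\ge\frac{n(\tau-q)^2}{4\tau}\ge L.$$

The claim follows by a union bound.

By linearity, (10) holds for every mixture. If $V$ is its top eigenspace, then $\lambda_r-\lambda_{r+1}$ is at most the mean of the top $r$ eigenvalues minus the mean of the others. For $C_{S'}$, this difference is at most

$$\frac{n(\tau-q)}{r(n-r)}\operatorname{tr}C_{S'}.$$

Since $\operatorname{tr}C_{S'}\le M$, the result follows. ∎

## 6 Conclusion

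We have shown that the number of base kernels, the eigengap and the freedom to choose a projection are tied by one formula. For $r\le n/2$, realizing a whole neighborhood of projections with ratio $\kappa$ takes $e^R$ base kernels, up to a factor polynomial in $n$ and $\kappa$, with $R$ given by (1). Random kernels of rank one achieve this size, and no designed dictionary improves on them by more than such a factor. We have not determined the polynomial factor, which matters when $R=O(\log(n\kappa))$, or the exponent when the target projection need only be approximated.
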